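# Adaptive hypercube estimators: A short proof of uniform risk convergence

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear model; Estimated risk; Submodel fits; Cramer's rule; Symmetrization

## Abstract

The main theorem of Beran (2014a) states that the loss, risk, and estimated risk of hypercube estimators converge together, uniformly over $s$ tuning parameters, as the number $p$ of regression coefficients increases. This paper gives a short, self-contained proof. Cramer's rule places all candidate estimators in the convex hull of at most $(1+p/s)^s$ fixed estimators, and one symmetrization controls that hull. As in the original theorem, the design has full rank, the errors are independent and identically distributed, the mean vector has squared length $O(p)$, and the variance estimator is uniformly $L_1$-consistent. No further condition on the design is used. The proof requires only a fixed error distribution with finite variance, rather than a finite fourth moment, and only $s=o(p)$, rather than fixed $s$.

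## 1. Introduction

Suppose that observations follow the linear model

$$y=\eta+e,\qquad \eta=X\beta, \tag{1.1}$$

where $X$ is a nonrandom $n\times p$ matrix of rank $p$. The errors $e_1,\dots,e_n$ are independent draws from one distribution, not depending on $p$, with mean $0$ and finite variance $\sigma^2$. Write $|\cdot|$ for Euclidean length, $N=X'X$, and $H=XN^{-1}X'$.

Let $P_1,\dots,P_s$ be nonrandom, mutually orthogonal, symmetric idempotent matrices that sum to $I_p$. For $d\in[0,1]^s$, the *hypercube estimator* of Beran (2014a) is $A(d)y$, where

$$A(d)=XV(VNV+I_p-V^2)^{-1}VX',\qquad V=\sum_{k=1}^s d_kP_k. \tag{1.2}$$

Given an estimator $\hat\sigma^2$ of $\sigma^2$, the *loss*, *risk*, and *estimated risk* are

$$
\begin{aligned}
L(d)&=p^{-1}|A(d)y-\eta|^2,\qquad R(d)=\mathrm E\,L(d),\\
\hat R(d)&=p^{-1}\big[\,|A(d)y-Hy|^2+\{2\operatorname{tr}A(d)-p\}\hat\sigma^2\big].
\end{aligned}\tag{1.3}
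$$

The last expression is Beran's (4.4), written in the original coordinates. The result, the method, and their background can be summarized as follows.

- *The theorem.* Suppose that $\hat\sigma^2$ is $L_1$-consistent, uniformly over $|\eta|^2\le ap$. Theorem 3 of Beran (2014a) asserts that $\sup_d|L(d)-R(d)|$ and $\sup_d|\hat R(d)-R(d)|$ then tend to zero in $L_1$, uniformly over the same means. It assumes fixed $s$ and a finite fourth moment. His Theorem 4 deduces that minimizing estimated risk asymptotically minimizes risk. Theorems 3 and 4 below contain these two results.

- *Earlier proofs.* For the proof, Beran (2014a) refers to a modification of Beran (2007), without giving the modification. The comparison made here is with the proof of the analogous theorem in Beran (2014b). That proof uses weak convergence in $C[0,1]^s$ and assumes uniformly bounded derivatives of the smoother matrices. Such bounds do not follow from (1.1) and (1.2), even after reparameterization; see Example 1.

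- *Related results.* Li (1986) treated a single ridge parameter. Kneip (1994) and Bellec and Yang (2019) treated ordered smoothers, which commute, whereas the matrices $A(d)$ need not. Brown et al. (2016) treated Gaussian two-way layouts under a condition on the imbalance of the design.

- *The algebraic step.* Every hypercube estimator is a weighted average of $2^p$ submodel least squares estimators. For generalized ridge estimators, this identity is due to Leamer and Chamberlain (1976). The reduction to $p+1$ averaged fits for a single ridge parameter is also classical (see Leamer, 1978). Dereziński and Mahoney (2021) survey related determinantal identities. Section 2 proves the identity and collects its terms into at most $(1+p/s)^s$ groups, whatever the design.

- *The probabilistic step.* If $\tilde e$ is an independent copy of $e$, the difference between the values of a quadratic function at $e$ and $\tilde e$ is linear in $e-\tilde e$, given $e+\tilde e$. Section 3 therefore needs only the elementary bound for finitely many sums with random signs. That bound, symmetrization, and truncation are standard devices (see Boucheron et al., 2013). Reducing a quadratic criterion to pairs of vertices is familiar from convex aggregation (Juditsky and Nemirovski, 2000).

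- *The simplification.* The contribution is the combination of these two steps. It dispenses with derivative bounds, equicontinuity, weak convergence, and variance calculations for quadratic forms. It bounds the expected supremum directly and handles loss and estimated risk by one calculation. None of the cited results is assumed in the proofs.

## 2. Hypercube estimators are averages of submodel estimators

The inverse in (1.2) exists. Indeed, for a unit vector $x$ we have $|Vx|\le1$, so

$$x'(VNV+I_p-V^2)x=(Vx)'N(Vx)+1-|Vx|^2 \tag{2.1}$$

lies between $\min\{\lambda_{\min}(N),1\}>0$ and $\max\{\lambda_{\max}(N),1\}$. In particular, $A(d)$ is continuous in $d$. The same two bounds also imply the condition number bound in Theorem 2 of Beran (2014a).

**Theorem 1.** *There are at most $(1+p/s)^s$ nonrandom matrices whose convex hull contains $A(d)$ for every $d\in[0,1]^s$. Each of them is a convex combination of orthogonal projections onto subspaces of the range of $X$.*

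**Proof.** Replacing $X$ by $XO$ and $P_k$ by $O'P_kO$, with $O$ orthogonal, leaves $A(d)$ unchanged. We may therefore assume that $P_k$ projects onto a set $C_k$ of coordinates, where $C_1,\dots,C_s$ partition $\{1,\dots,p\}$.

For $\theta\in[0,1]^p$, put $\Theta=\operatorname{diag}(\theta)$ and consider the linear system

$$Gb=\Theta X'y,\qquad G=\Theta N+I_p-\Theta. \tag{2.2}$$

Its $j$th equation is affine in $\theta_j$ and involves no other component of $\theta$. Hence the denominator $\det G$ and the numerators in Cramer's rule are affine in each $\theta_j$ separately. Interpolating one coordinate at a time, any such function $F$ satisfies

$$F(\theta)=\sum_{J\subset\{1,\dots,p\}}q_JF(1_J),\qquad q_J=\prod_{j\in J}\theta_j\prod_{j\notin J}(1-\theta_j), \tag{2.3}$$

where $1_J$ is the indicator vector of $J$. The weights $q_J$ are nonnegative and sum to one.

Let $X_J$ consist of the columns of $X$ indexed by $J$, and let $H_J$ be the orthogonal projection onto their span. At $\theta=1_J$, system (2.2) says that $X_J'(Xb-y)=0$ and $b_j=0$ for $j\notin J$. At this vertex, therefore, $Xb=H_Jy$ and $\det G=\Delta_J$, where $\Delta_J=\det(X_J'X_J)>0$. Here $H_\emptyset=0$ and $\Delta_\emptyset=1$. By (2.3), $\det G>0$ for every $\theta$, and Cramer's rule gives

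$$XG^{-1}\Theta X'=\frac{\sum_Jq_J\Delta_JH_J}{\sum_Jq_J\Delta_J}. \tag{2.4}$$

Now take $\Theta=V^2$. Because $GV=V(VNV+I_p-V^2)$, the left side of (2.4) is $A(d)$. Because $\theta_j=d_k^2$ on $C_k$, the weight $q_J$ depends on $J$ only through its *type* $\alpha=(\#(J\cap C_k))_{k\le s}$. Thus $A(d)$ is a convex combination of the matrices

$$M_\alpha=\frac{\sum_{J\text{ of type }\alpha}\Delta_JH_J}{\sum_{J\text{ of type }\alpha}\Delta_J}, \tag{2.5}$$

which do not depend on $d$. The number of types is $\prod_k(1+\#C_k)$. By the arithmetic–geometric mean inequality, this is at most $(1+p/s)^s$. □

## 3. A maximal inequality for convex hulls

Let $\tilde e$ be an independent copy of $e$. For $\tau>0$, define

$$\psi(\tau)=\mathrm E\big[(e_1-\tilde e_1)^2\,I(|e_1-\tilde e_1|>\tau)\big], \tag{3.1}$$

where $I(\cdot)$ is the indicator function. Since the variance is finite, $\psi(\tau)\to0$ as $\tau\to\infty$.

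**Theorem 2.** *Let $K\ge2$. Let $\mathcal F$ be the convex hull of at most $K$ nonrandom affine maps $f_j(x)=B_jx+b_j$ on $\mathbb R^n$. Suppose that $|B_jx|\le|Hx|$ for all $x$ and that $|b_j|\le\rho$. Then, for errors as in (1.1) and every $\tau>0$,*

$$\mathrm E\sup_{f\in\mathcal F}\Big||f(e)|^2-\mathrm E|f(e)|^2\Big|\le2(\sigma\sqrt p+\rho)\Big[\tau\sqrt{6\log K}+\sqrt{p\,\psi(\tau)}\Big]. \tag{3.2}$$

**Proof.** Put $u=e-\tilde e$, $w=e+\tilde e$, and $v_{jl}=B_j'(B_lw+2b_l)$. For a convex combination $f=\sum_j\pi_jf_j$,

$$|f(e)|^2-|f(\tilde e)|^2=[f(e)-f(\tilde e)]'[f(e)+f(\tilde e)]=\sum_{j,l}\pi_j\pi_l\,u'v_{jl}. \tag{3.3}$$

Averaging over $\tilde e$ shows that the left side of (3.2) is at most $\mathrm E\max_{j,l}|u'v_{jl}|$.

The hypothesis implies that $B_j=B_jH$ and that $B_j$ has spectral norm at most one. Set $T=|Hw|+2\rho$. Since $\mathrm E|Hw|^2=2p\sigma^2$,

$$Hv_{jl}=v_{jl},\qquad |v_{jl}|\le T,\qquad(\mathrm ET^2)^{1/2}\le2(\sigma\sqrt p+\rho). \tag{3.4}$$

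Split $u=z+r$, with $z_i=u_iI(|u_i|\le\tau)$. The components of $r$ are independent and symmetric with variance $\psi(\tau)$, so $\mathrm E|Hr|^2=p\,\psi(\tau)$. By the Cauchy–Schwarz inequality,

$$\mathrm E\max_{j,l}|r'v_{jl}|\le\mathrm E\big[|Hr|\,T\big]\le\sqrt{p\,\psi(\tau)}\,(\mathrm ET^2)^{1/2}. \tag{3.5}$$

Exchanging $e_i$ with $\tilde e_i$ preserves the distribution of $(e,\tilde e)$, reverses the sign of $z_i$, and leaves every $v_{jl}$ unchanged. Hence $\max_{j,l}|z'v_{jl}|$ has the same distribution as

$$Z=\max_{j,l}\Big|\sum_i\varepsilon_iz_i(v_{jl})_i\Big|,$$

where the $\varepsilon_i$ are independent fair signs, independent of $(e,\tilde e)$. Let $\mathrm E_\varepsilon$ average over the signs alone. For $\lambda>0$, Jensen's inequality and $\cosh t\le\exp(t^2/2)$ give

$$\exp(\lambda\,\mathrm E_\varepsilon Z)\le\sum_{j,l}2\prod_i\cosh\big(\lambda z_i(v_{jl})_i\big)\le2K^2\exp(\lambda^2\tau^2T^2/2). \tag{3.6}$$

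Use $2K^2\le K^3$, take logarithms, and optimize over $\lambda$ to obtain $\mathrm E_\varepsilon Z\le\tau T\sqrt{6\log K}$. Taking expectations, adding (3.5), and applying (3.4) proves (3.2). □

## 4. Uniform convergence and adaptation

### 4.1. Convergence of loss and estimated risk

For finite $a>0$, define

$$\ell_p=\frac sp\log\Big(1+\frac ps\Big),\qquad\gamma_p=2(\sigma+\sqrt a)\inf_{\tau>0}\Big[\tau\sqrt{6\ell_p}+\sqrt{\psi(\tau)}\Big]. \tag{4.1}$$

Neither quantity depends on $n$, on $X$, or on the choice of the $s$ projections. All of these may vary with $p$.

**Theorem 3.** *Under model (1.1), if $|\eta|^2\le ap$, then*

$$
\begin{aligned}
\mathrm E\sup_{d\in[0,1]^s}|L(d)-R(d)|&\le\gamma_p,\\
\mathrm E\sup_{d\in[0,1]^s}|\hat R(d)-R(d)|&\le\gamma_p+\mathrm E|\hat\sigma^2-\sigma^2|.
\end{aligned}\tag{4.2}
$$

*Suppose further that $s$ is fixed, or more generally that $s=o(p)$, and that*

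$$\lim_{p\to\infty}\sup_{|\eta|^2\le ap}\mathrm E|\hat\sigma^2-\sigma^2|=0. \tag{4.3}$$

*Then, for $W=L$ and for $W=\hat R$,*

$$\lim_{p\to\infty}\sup_{|\eta|^2\le ap}\mathrm E\sup_{d\in[0,1]^s}|W(d)-R(d)|=0. \tag{4.4}$$

**Proof.** Fix $c\in\{0,1\}$. To each $n\times n$ matrix $M$ associate the map

$$f_M(x)=(M-cH)x+(M-H)\eta.$$

If $M$ is an orthogonal projection onto a subspace of the range of $X$, then so is $H-M$. In that case,

$$|(M-cH)x|\le|Hx|,\qquad|(M-H)\eta|\le\sqrt{ap}.$$

These inequalities survive convex combination, so they hold for the matrices of Theorem 1. Since $M\mapsto f_M$ is affine, Theorem 2 applies to all the maps $f_{A(d)}$, with $K=(1+p/s)^s\ge2$ and $\rho=\sqrt{ap}$. It gives

$$\mathrm E\sup_d\Big||f_{A(d)}(e)|^2-\mathrm E|f_{A(d)}(e)|^2\Big|\le p\gamma_p. \tag{4.5}$$

Write $A=A(d)$. For $c=0$, we have $f_A(e)=Ay-\eta$, and (4.5) is the first bound in (4.2).

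For $c=1$, we have $f_A(e)=Ay-Hy$. Since $A$ is symmetric and $AH=A$,

$$\mathrm E|Ay-Hy|^2-pR(d)=\sigma^2\operatorname{tr}[(A-H)^2-A^2]=\sigma^2(p-2\operatorname{tr}A).$$

Consequently,

$$p[\hat R(d)-R(d)]=|f_A(e)|^2-\mathrm E|f_A(e)|^2+(2\operatorname{tr}A-p)(\hat\sigma^2-\sigma^2). \tag{4.6}$$

By Theorem 1, $0\le\operatorname{tr}A\le p$. The second bound in (4.2) now follows from (4.5).

If $s=o(p)$, then $\ell_p\to0$. Hence $\limsup_p\gamma_p\le2(\sigma+\sqrt a)\sqrt{\psi(\tau)}$ for every $\tau$. Letting $\tau\to\infty$ gives $\gamma_p\to0$ and proves (4.4). □

### 4.2. Adaptation

Let $\mathcal D$ be a nonempty closed subset of $[0,1]^s$. Let $\hat d$ be a measurable minimizer of $\hat R$ over $\mathcal D$, and let $\tilde d$ minimize $R$ over $\mathcal D$. Both minima are attained, by continuity.

**Theorem 4.** *Assume model (1.1), $s=o(p)$, and (4.3). Let $W$ be the loss $L(\hat d)$ of the adaptive estimator, its risk $\mathrm EL(\hat d)$, or the value $R(\hat d)$. Then*

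$$\lim_{p\to\infty}\sup_{|\eta|^2\le ap}\mathrm E|W-R(\tilde d)|=0,\qquad\lim_{p\to\infty}\sup_{|\eta|^2\le ap}\mathrm E|W-\hat R(\hat d)|=0. \tag{4.7}$$

**Proof.** Put $\zeta=\sup_d|L(d)-R(d)|+\sup_d|\hat R(d)-R(d)|$. The minima of two functions differ by at most their uniform distance, so $|\hat R(\hat d)-R(\tilde d)|\le\zeta$. Both $L(\hat d)$ and $R(\hat d)$ are within $\zeta$ of $\hat R(\hat d)$, and thus within $2\zeta$ of the constant $R(\tilde d)$. For all three choices of $W$, it follows that

$$\mathrm E|W-R(\tilde d)|\le2\,\mathrm E\zeta,\qquad\mathrm E|W-\hat R(\hat d)|\le3\,\mathrm E\zeta.$$

Theorem 3 completes the proof. □

**Remarks.** Displays (4.9) and (4.10) of Beran (2014a) involve random quantities but name no mode of convergence. Theorem 4 establishes them in $L_1$.

If $\mu_4=\mathrm Ee_1^4$ is finite, then $\psi(\tau)\le(2\mu_4+6\sigma^4)/\tau^2\le8\mu_4/\tau^2$. Optimizing in (4.1) gives

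$$\gamma_p\le11(\sigma+\sqrt a)(\mu_4\ell_p)^{1/4}. \tag{4.8}$$

Under the original hypotheses, therefore, $\gamma_p=O((p^{-1}\log p)^{1/4})$ uniformly over designs.

Equation (1.11) of Beran (2014a) gives a second formula for estimated risk. It equals $\hat R(d)+p^{-1}[|y-Hy|^2-(n-p)\hat\sigma^2]$. The added term never affects $\hat d$, and it vanishes when $\hat\sigma^2$ is the least squares variance estimator. For a general $\hat\sigma^2$ satisfying (4.3), the theorem must be read with the canonical formula (1.3), which is the one in the section where he states it. Indeed, with Gaussian errors, $\hat\sigma^2=\sigma^2$, and $n-p=p^3$, the added term has mean absolute value of order $\sqrt p$.

## 5. The roles of the design and of the number of parameters

The proofs above do not use the following examples, which clarify the scope of Theorem 3.

**Example 1.** If $A(d)$ were Lipschitz in spectral norm, uniformly in $p$, then for fixed $s$ a finite grid would reduce (4.4) to pointwise convergence. This shortcut is unavailable for general designs.

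Take $s=1$ and $X=\operatorname{diag}(3,3^2,\dots,3^p)$. With $t=d^{-2}-1$, the matrix $A(d)$ is diagonal with entries $9^k/(9^k+t)$. Let $t_j=3\cdot9^j$ for $1\le j\le p$. The $k$th entry equals $1/4$ at $t_k$ and is at least $3/4$ at every $t_j$ with $j<k$. The family thus contains $p$ matrices at mutual spectral distance at least $1/2$. No parameterization by a cube of fixed dimension can have derivatives bounded uniformly in $p$. Theorem 1 nevertheless places the family in the convex hull of $p+1$ matrices.

**Example 2.** The condition $s=o(p)$ cannot be weakened in (4.4). Take $X=I_p$, $\eta=0$, and standard Gaussian errors. Let $P_k$ project onto the $k$th coordinate for $k<s$, and let $P_s$ project onto the remaining coordinates. Then $A(d)=V^2$. Choosing $d_k=I(e_k^2>1)$ for $k<s$ and $d_s=0$ shows that

$$\mathrm E\sup_d|L(d)-R(d)|\ge\frac{s-1}{p}\,\mathrm E\max\{e_1^2-1,0\}. \tag{5.1}$$

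The right side tends to zero only if $s/p$ does. Remark A of Beran and Dümbgen (1998, p. 1829) describes the related failure of adaptation when every coordinate has its own tuning parameter.

## References

Bellec, P.C., Yang, D., 2019. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Beran, R., 2007. Adaptation over parametric families of symmetric linear estimators. Journal of Statistical Planning and Inference 137, 684–696.

Beran, R., 2014a. Hypercube estimators: Penalized least squares, submodel selection, and numerical stability. Computational Statistics and Data Analysis 71, 654–666.

Beran, R., 2014b. Nonparametric estimation of trend in directional data. arXiv:1412.2315.

Beran, R., Dümbgen, L., 1998. Modulation of estimators and confidence sets. Annals of Statistics 26, 1826–1856.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

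Brown, L.D., Mukherjee, G., Weinstein, A., 2016. Empirical Bayes estimates for a 2-way cross-classified additive model. arXiv:1605.08466.

Dereziński, M., Mahoney, M.W., 2021. Determinantal point processes in randomized numerical linear algebra. Notices of the American Mathematical Society 68, 34–45.

Juditsky, A., Nemirovski, A., 2000. Functional aggregation for nonparametric regression. Annals of Statistics 28, 681–712.

Kneip, A., 1994. Ordered linear smoothers. Annals of Statistics 22, 835–866.

Leamer, E.E., 1978. Specification Searches. Wiley.

Leamer, E.E., Chamberlain, G., 1976. A Bayesian interpretation of pretesting. Journal of the Royal Statistical Society: Series B 38, 85–94.

Li, K.-C., 1986. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Annals of Statistics 14, 1101–1112.
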